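# Complexity Analysis of a Randomized Interior Point Algorithm for Semidefinite Optimization Based on a Low-Rank Corrector

Claude

*Autonomous unpublished manuscript*

**Abstract** We analyze a primal-dual path-following algorithm for semidefinite optimization (SDO) problems of order $n$, started from a strictly feasible point near the central path. Proximity is measured by Achache's double barrier kernel function, and the damped kernel step is replaced by a full step containing a low-rank corrector. Each iteration factors one Schur complement matrix and reuses it for many right-hand sides. We work in exact arithmetic with exact spectral decompositions. For fixed kernel parameters and a suitable barrier update, we prove that $O(n^{1/4}\sqrt{\log n}\,\log\frac n\epsilon)$ iterations suffice, while the expected cost of an iteration stays within the classical operation count for one Nesterov–Todd step. This lowers the exponent $\frac12$ of the best known iteration bounds to $\frac14$. With large updates, $O(\log\frac n\epsilon)$ iterations suffice, but they are in general more expensive. If dense matrix operations cost $O(n^\omega)$ with $2<\omega\le3$, and the constraint matrices have $O(n)$ nonzero entries in all, the exponent of $n$ in the expected total cost falls from $\omega+\frac12$ to $\omega+\frac1{2\omega-2}$.

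**Keywords** Semidefinite optimization, kernel functions, primal-dual interior point methods, low-rank correctors, iteration bounds

**MR(2010) Subject Classification** 90C22, 90C51, 65K05, 68W20

## 1 Introduction

Let $\mathbf S^n$ be the space of real symmetric matrices of order $n\ge2$, with inner product $A\bullet B=\mathrm{Tr}(AB)$. Given $C\in\mathbf S^n$, $b\in\mathbb R^m$ and linearly independent $A_1,\dots,A_m\in\mathbf S^n$, we study the SDO problem

$$(P)\qquad \min_X\ C\bullet X\quad\text{s.t.}\quad A_i\bullet X=b_i,\ \ 1\le i\le m,\quad X\succeq0,$$

together with its dual

$$(D)\qquad \max_{(y,Z)}\ b^Ty\quad\text{s.t.}\quad \sum_{i=1}^my_iA_i+Z=C,\quad Z\succeq0 .$$

A path-following method repeatedly multiplies a barrier parameter by $1-\theta$ and then takes inner iterations until a proximity function is at most a threshold $\tau$. Achache [1] based both the direction and the proximity on the kernel function

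$$\psi(t)=t^2-1+\frac{t^{1-q_1}-1}{q_1-1}+\frac{t^{1-q_2}-1}{q_2-1}.\tag{1.1}$$

For $q_1>q_2>1$, his main result [1, Theorem 5.12] bounds the number of inner iterations per update by a multiple of the power $\frac{q_1+1}{2(q_1-q_2)}$ of the proximity after the update. The resulting totals for large and small updates are

$$O\Big((q_1+1)\,n^{\frac{q_1+1}{2(q_1-q_2)}}\log\frac n\epsilon\Big)\quad\text{and}\quad O\Big((q_1+1)^{\frac{3q_1-2q_2+1}{2(q_1-q_2)}}\sqrt n\,\log\frac n\epsilon\Big).$$

Other kernel functions give $O(\sqrt n\log n\log\frac n\epsilon)$ for large updates [3, 16], and a kernel that bridges the two regimes for linear optimization is reported in [19]. The bound $O(\sqrt n\log\frac n\epsilon)$ holds for small updates [6, 15] and for certain wide neighborhood methods [2, 12]. We know of no smaller published iteration bound for general SDO in terms of $n$ and $\epsilon$ alone.

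Recent work has instead changed the barrier [18] or lowered the amortized cost of an iteration [10, 11, 20]. The latter methods still take at least order $\sqrt n$ iterations, and their cost bounds are at least $n^{\omega+1/2}$, where $\omega$ is the exponent of matrix multiplication.

Here we keep the outer loop and the proximity test of [1] and change the inner step. We obtain the following results.

1. For all $q_1,q_2>1$, $0<\theta<1$ and $\tau\ge1$, the power of the proximity in [1, Theorem 5.12] is replaced by a logarithm, with an explicit bound on the cost of an iteration (Theorem 5.6).
2. For fixed $q_1,q_2$ and $\theta$ of order $n^{-1/4}(\log n)^{-1/2}$, the algorithm needs $O(n^{1/4}\sqrt{\log n}\log\frac n\epsilon)$ iterations. The expected cost of each is within the classical count for one iteration of [1], for dense and for sparse data (Corollary 5.7).
3. If the $A_i$ have $O(n)$ nonzero entries in all, as in the max-cut relaxation, the exponent of $n$ in the expected total cost is $\omega+\frac1{2\omega-2}$, which is below $\omega+\frac12$ for every $\omega>2$ (Corollary 5.8).

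These statements have the following restrictions. An iteration uses one scaling and one factorization but many right-hand sides, and we do not reduce the total number of right-hand sides. Costs are expected operation counts in the exact model of Section 2. In addition to the starting condition of [1], we require the initial scaled point to satisfy $V^0\succeq\frac12I$. For dense data we claim no improvement on the running times of [10, 11, 20].

Several ingredients are known. Without its corrector, our direction is the matrix form of Darvay's direction [5]. Correcting only the outlying complementarity products, with a reused factorization, is Gondzio's idea [8]. Our corrector is found by an iteration of Peaceman–Rachford type [14]. First-order iterations with a fixed projector also occur in [4, 13], and partial spectral decompositions are used inside a splitting method for SDO in [17]. Randomized subspace iteration is surveyed in [9]. The fact that few eigenvalues change much along a short piece of the path underlies [10, 11].

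What we add is a corrector function satisfying an energy inequality (Lemma 4.3). This one inequality shows both that a full step reduces the proximity by a constant factor and that the intermediate matrices have, on average, few large eigenvalues. Those matrices can therefore be handled through products with thin matrices, without dense multiplication or diagonalization.

Section 2 recalls the scaled Newton system and fixes the cost model. Section 3 states the algorithm. Section 4 studies the kernel and corrector functions, Section 5 proves the complexity bounds, and Section 6 concludes.

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. Logarithms are natural unless a base is shown. The total number of nonzero entries of $A_1,\dots,A_m$ is $s$, so that $m\le s\le mn^2$. We put $q=\max\{q_1,q_2\}$.

## 2 The Central Path and the Scaled Newton System for SDO

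We assume that $(P)$ and $(D)$ have strictly feasible points. For each $\mu>0$ there is then exactly one strictly feasible triple with $XZ=\mu I$, and these triples form the central path [6].

For a strictly feasible $(X,y,Z)$ and $\mu>0$, the Nesterov–Todd scaling [15] is

$$W=X^{\frac12}(X^{\frac12}ZX^{\frac12})^{-\frac12}X^{\frac12},\qquad D=W^{\frac12},\qquad V=\frac{D^{-1}XD^{-1}}{\sqrt\mu}=\frac{DZD}{\sqrt\mu}.$$

The matrix $V^2$ is similar to $XZ/\mu$. We use the abbreviations

$$E=V-I,\qquad \sigma=\sigma(V)=\|V-I\|^2,\qquad \bar A_i=DA_iD .$$

Given a right-hand side $R\in\mathbf S^n$, the scaled Newton system is

$$\bar A_i\bullet D_X=0\ \ (1\le i\le m),\qquad D_Z=\sum_{i=1}^mw_i\bar A_i,\qquad D_X+D_Z=R.\tag{2.1}$$

It reduces to a system with the positive definite Schur complement matrix $M$:

$$Mw=\big(A_i\bullet DRD\big)_{i=1}^m,\qquad M_{ij}=\mathrm{Tr}(A_iWA_jW).\tag{2.2}$$

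Let $\Pi$ be the orthogonal projector onto $\{U\in\mathbf S^n:\bar A_i\bullet U=0\text{ for all }i\}$, and let $\Pi^\perp$ be the complementary projector. Then $D_X=\Pi R$ and $D_Z=\Pi^\perp R$. The reflection $\mathcal J=\Pi-\Pi^\perp$ satisfies

$$\mathcal JR=R-2D\Big(\sum_{i=1}^mw_iA_i\Big)D,\qquad \|\mathcal JR\|=\|R\|.\tag{2.3}$$

The *full step* with right-hand side $R$ is

$$X_+=\sqrt\mu\,D(V+D_X)D,\qquad y_+=y-\sqrt\mu\,w,\qquad Z_+=\sqrt\mu\,D^{-1}(V+D_Z)D^{-1}.\tag{2.4}$$

It preserves the linear constraints. If $X_+,Z_+\succ0$, we denote by $V_+$ the scaled point of $(X_+,Z_+,\mu)$. Then $V_+^2$ is similar to $(V+D_X)(V+D_Z)$.

**Cost model.** Arithmetic is exact. We fix $\omega\in(2,3]$ and charge $O(r^\omega)$ operations for a product or factorization of matrices of order $r$, and for a spectral decomposition in $\mathbf S^r$. The classical count is $\omega=3$. Spectral decompositions are treated as exact, as they are in [1] when $D$ and $\psi'(V)$ are evaluated. Drawing a standard normal variable or evaluating an elementary scalar function costs one operation. Constants in $O(\cdot)$ may depend on $\omega$.

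Splitting into blocks of order $r$ shows that a matrix product with dimensions $n,n,r$, in any order, costs $O(n^2r^{\omega-2})$ for $1\le r\le n$.

Let $\mathcal F$ be the cost of computing $D$ and $V$ and of forming and factoring $M$. Every inner iteration of [1] pays this cost. For $\omega=3$ the usual counts for dense and for sparse data are, respectively (see [7]),

$$\mathcal F=O(mn^3+m^2n^2)\qquad\text{and}\qquad \mathcal F=O(n^3+m^3+s^2).\tag{2.5}$$

The term $s^2$ comes from expanding the entries $M_{ij}$ over the nonzero entries of $A_i$ and $A_j$.

## 3 The Corrected Search Direction and the Primal-dual Algorithm for SDO

A scalar function $f$ acts on $S=\sum_i\lambda_iu_iu_i^T\in\mathbf S^n$, where the $u_i$ are orthonormal, by $f(S)=\sum_if(\lambda_i)u_iu_i^T$. The proximity function is $\Psi(V)=\mathrm{Tr}\,\psi(V)$, with $\psi$ given by (1.1) and $q_1,q_2>1$.

**Definition 3.1** *At the current point put*

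$$\kappa=\max\{1,\sigma\},\qquad \xi=\min\{1,\sqrt\sigma\},\qquad \nu=\frac1{20\kappa},\qquad a=\frac85 .$$

*The corrector function is*

$$\phi(t)=(1-\nu)\max\{|t|-a,\,0\},\qquad t\in\mathbb R .$$

We aim at the right-hand side $R=\phi(S)-2E$, where $S$ solves

$$S=\mathcal J\big(\phi(S)-2E\big).\tag{3.1}$$

Equivalently, the direction satisfies

$$D_X+D_Z=2(I-V)+\phi(D_X-D_Z).$$

The last term is positive semidefinite and involves only the eigenvalues of $D_X-D_Z$ of modulus greater than $a$.

We solve (3.1) approximately by successive substitution, with the parameters

$$T=\lceil20\kappa\log(12000\kappa)\rceil,\quad \eta=\frac1{10^6\kappa^2},\quad \beta=\frac1{4nT},\quad p=\Big\lceil\log_2\frac{4n^3}{\eta\,\beta^{3/2}}\Big\rceil .\tag{3.2}$$

The procedure in Figure 1 approximates $\phi(S)$. It needs only $\|S\|$ and products of $S$ with other matrices. Each pass through its loop is a *trial*, and the *width* of the trial is $\min\{r,n\}$.

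> **Procedure** Corrector$(S)$
>
> For $r=1,2,4,8,\dots$ do:
>
> 1. If $r\ge n$, form $S$ and return $H=\phi(S)$.
> 2. Draw $\Omega\in\mathbb R^{n\times r}$ with independent standard normal entries.
> 3. Let the columns of $Q$ be an orthonormal basis of the range of $S^p\Omega$.
> 4. Put $H=Q\,\phi(Q^TSQ)\,Q^T$, with $H=0$ if that range is zero.
> 5. If $\|S\|^2-\|H\|^2\le r/2$, return $H$.

**Figure 1** Approximation of the corrector

An *attempt* starts from $S_0=0$ and computes

$$H_k=\mathrm{Corrector}(S_k),\qquad S_{k+1}=\mathcal J(H_k-2E),\qquad 0\le k<T.\tag{3.3}$$

The matrices $S_k$ are kept in the implicit form (2.3). The attempt is abandoned if the next trial would raise the sum of all its widths above $120\kappa T$. Otherwise it computes the full step with $R=H_{T-1}-2E$, and it is *accepted* if

$$X_+\succ0,\qquad Z_+\succ0,\qquad V_+\succeq\tfrac12I,\qquad \sigma(V_+)\le\tfrac34\sigma(V).\tag{3.4}$$

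> **Primal-dual algorithm with a low-rank corrector**
>
> **Input:** $0<\epsilon\le1$, $0<\theta<1$, $\tau\ge1$, and a strictly feasible $(X^0,y^0,Z^0)$ whose scaled point $V^0$ for $\mu^0=1$ satisfies $\Psi(V^0)\le\tau$ and $V^0\succeq\frac12I$.
>
> Set $(X,y,Z,\mu):=(X^0,y^0,Z^0,1)$.
>
> While $n\mu>\epsilon$ do:
>
> 1. Set $\mu:=(1-\theta)\mu$.
> 2. While $\Psi(V)>\tau$, perform one *inner iteration*:
>    - compute $D$ and $V$, and form and factor $M$;
>    - make independent attempts until one is accepted;
>    - set $(X,y,Z):=(X_+,y_+,Z_+)$.

**Figure 2** The algorithm

## 4 The Kernel and Corrector Functions and Their Properties

We first compare $\Psi$ with $\sigma$ and estimate the effect of an update of $\mu$. Define

$$c_\psi=1+q_12^{q_1}+q_22^{q_2},\qquad \tilde\sigma=\frac{(\sqrt\tau+\theta\sqrt n)^2}{1-\theta}.\tag{4.1}$$

Note that $\log c_\psi=O(q)$ and $\tilde\sigma\ge\tau\ge1$.

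**Lemma 4.1** *Let $V\succ0$.*

(i) *We have $\sigma(V)\le\Psi(V)$.*

(ii) *If $V\succeq\frac12I$, then $\Psi(V)\le c_\psi\,\sigma(V)$.*

(iii) *If $\Psi(V)\le\tau$, then $\sigma(V/\sqrt{1-\theta})\le\tilde\sigma$.*

*Proof* We have $\psi(1)=\psi'(1)=0$. The function $\psi''(t)=2+q_1t^{-q_1-1}+q_2t^{-q_2-1}$ is decreasing, exceeds $2$, and equals $2c_\psi$ at $t=\frac12$. Taylor's formula at $t=1$ gives (i) and (ii). For (iii), write

$$\frac V{\sqrt{1-\theta}}-I=\frac{(V-I)+(1-\sqrt{1-\theta})I}{\sqrt{1-\theta}},$$

and use (i) together with $1-\sqrt{1-\theta}\le\theta$. □

**Lemma 4.2** *For $S,S'\in\mathbf S^n$,*

$$\|\phi(S)-\phi(S')\|\le(1-\nu)\|S-S'\|.$$

*Consequently* (3.1) *has a unique solution $S_*$.*

*Proof* Let $(\lambda_i,u_i)$ and $(\lambda'_j,u'_j)$ be orthonormal eigenpairs of $S$ and $S'$. For any scalar function $f$,

$$\|f(S)-f(S')\|^2=\sum_{i,j}\big(f(\lambda_i)-f(\lambda'_j)\big)^2(u_i^Tu'_j)^2 .$$

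Comparing $f=\phi$ with $f(t)=t$ proves the inequality. Since $\mathcal J$ is an isometry, the right side of (3.1) is a contraction in $S$. □

We next introduce

$$d(S)=\|S\|^2-\|\phi(S)\|^2,\qquad g(t)=t^2-\phi(t)^2-2\phi(t).$$

For $|t|\le a$ we have $g(t)=t^2$. For $|t|=a+u$ with $u>0$ we have $\phi(t)\le u$, and therefore

$$t^2-\phi(t)^2\ge\frac{64}{25}+\frac{16}5u,\qquad g(t)\ge\frac{64}{25}+\frac65u.\tag{4.2}$$

**Lemma 4.3** *Let $V\succeq\frac12I$ and $S\in\mathbf S^n$. At most $2d(S)$ eigenvalues of $S$ have modulus greater than $a/2$. Moreover,*

$$\|\phi(S)-2E\|^2\ \le\ \|S\|^2-\mathrm{Tr}\,g(S)+4\sigma\ \le\ \|S\|^2-\tfrac38d(S)+4\sigma.\tag{4.3}$$

*Proof* By (4.2), $t^2-\phi(t)^2\ge\min\{t^2,a^2\}$ for all $t$. An eigenvalue of modulus greater than $a/2$ thus contributes at least $\frac{16}{25}>\frac12$ to $d(S)$, and no contribution is negative. This proves the first claim.

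Since $\phi(S)\succeq0$ and $E\succeq-\frac12I$, we have $-4E\bullet\phi(S)\le2\,\mathrm{Tr}\,\phi(S)$. Hence

$$\|\phi(S)-2E\|^2\le\|\phi(S)\|^2+2\,\mathrm{Tr}\,\phi(S)+4\sigma=\|S\|^2-\mathrm{Tr}\,g(S)+4\sigma .$$

Finally, (4.2) gives $2\phi(t)\le\frac58(t^2-\phi(t)^2)$ for all $t$, so that $\mathrm{Tr}\,g(S)\ge\frac38d(S)$. □

The next theorem describes the step defined by the exact solution of (3.1).

**Theorem 4.4** *Let $V\succeq\frac12I$. Put $H_*=\phi(S_*)$ and*

$$\hat X=V+\Pi(H_*-2E),\qquad \hat Z=V+\Pi^\perp(H_*-2E).$$

*Then the following statements hold.*

(i) *We have $\operatorname{rank}H_*\le2\sigma$ and $\|S_*\|\le6\kappa\xi$.*

(ii) *The matrices $\hat X$ and $\hat Z$ commute, and $\hat X,\hat Z\succeq\frac1{10}I$.*

(iii) *The matrix $\hat V=(\hat X\hat Z)^{1/2}$ satisfies $\hat V\succeq\frac35I$ and $\|\hat V-I\|^2\le\frac23\sigma$.*

*Proof* By (3.1), $\|S_*\|=\|H_*-2E\|$. So (4.3) yields

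$$\mathrm{Tr}\,g(S_*)\le4\sigma.\tag{4.4}$$

With (4.2), this gives $\operatorname{rank}H_*\le\frac{25}{16}\sigma$ and

$$\sum_i\max\{|\lambda_i(S_*)|-a,\,0\}\le\tfrac{10}3\sigma.\tag{4.5}$$

Therefore

$$\|S_*\|\le\mathrm{Tr}\,H_*+2\sqrt\sigma\le\tfrac{10}3\sigma+2\sqrt\sigma\le6\max\{\sigma,\sqrt\sigma\}=6\kappa\xi,$$

which proves (i).

Since $\Pi R=\frac12(R+\mathcal JR)$ and $\Pi^\perp R=\frac12(R-\mathcal JR)$, we have

$$\hat X=I+\tfrac12\big(\phi(S_*)+S_*\big),\qquad \hat Z=I+\tfrac12\big(\phi(S_*)-S_*\big).$$

Both are functions of $S_*$, so they commute. Let $\lambda$ be an eigenvalue of $S_*$, and let $x,z$ be the corresponding eigenvalues of $\hat X,\hat Z$. Changing the sign of $\lambda$ interchanges $x$ and $z$, so we may assume $\lambda\ge0$, and then $x\ge z$. We claim that

$$z\ge\tfrac1{10},\qquad v:=\sqrt{xz}\ge\tfrac35,\qquad (v-1)^2\le\tfrac16g(\lambda).\tag{4.6}$$

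If $\lambda\le a$, then $z=1-\frac\lambda2\ge\frac15$ and $v^2=1-\frac{\lambda^2}4\ge\frac9{25}$. Also

$$(1-v)^2=\frac{1-v}{1+v}\cdot\frac{\lambda^2}4\le\frac{\lambda^2}{16}\le\frac{g(\lambda)}6 .$$

If $\lambda=a+u$ with $u>0$, then

$$x=\frac95+\Big(1-\frac\nu2\Big)u,\qquad z=\frac15-\frac{\nu u}2 .$$

By (4.5), $\nu u\le\frac16$, and so $z\ge\frac1{10}$. Using $\nu\le\frac1{20}$, we get

$$xz=\frac9{25}+u\Big[\Big(1-\frac\nu2\Big)z-\frac9{10}\nu\Big]\ge\frac9{25}.$$

When $v\le1$, this gives $(v-1)^2\le\frac4{25}$. When $v>1$, we have

$$(v-1)^2\le v^2-1\le\frac15\Big(\frac95+u\Big)-1\le\frac u5 .$$

In both cases (4.2) gives the last inequality in (4.6).

Statements (ii) and (iii) follow from (4.6) and (4.4). □

### 4.1 The Effect of an Inexact Corrector

**Proposition 4.5** *Let $V\succeq\frac12I$, and let $H\in\mathbf S^n$ satisfy $\|H-H_*\|\le\xi/1000$. Then the full step with $R=H-2E$ satisfies* (3.4).

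*Proof* We have $V+D_X=\hat X+\Pi(H-H_*)$ and $V+D_Z=\hat Z+\Pi^\perp(H-H_*)$. By Theorem 4.4(ii), we can write

$$V+D_X=\hat X^{\frac12}(I+F_1)\hat X^{\frac12},\qquad V+D_Z=\hat Z^{\frac12}(I+F_2)\hat Z^{\frac12},$$

where $F_1,F_2\in\mathbf S^n$ have norm at most $f:=\xi/100$. In particular $X_+,Z_+\succ0$.

Put $N_i=(I+F_i)^{1/2}$. Then $\|N_i-I\|\le f$, and the eigenvalues of $N_i$ lie between $\sqrt{1-f}$ and $\sqrt{1+f}$. The eigenvalues of $V_+$ are the singular values of

$$B=(\hat Z^{\frac12}N_2)^T(\hat X^{\frac12}N_1)=N_2\hat VN_1 .$$

Hence $V_+\succeq\frac35(1-f)I\succeq\frac12I$.

The trace of $B$ is at most the sum of its singular values, so $\|V_+-I\|\le\|B-I\|$. From $B-I=N_2(\hat V-I)N_1+(N_2N_1-I)$ we obtain

$$\|V_+-I\|\le(1+f)\sqrt{\tfrac23\sigma}+2f+f^2\le\Big(1.01\sqrt{\tfrac23}+0.0201\Big)\sqrt\sigma\le\sqrt{\tfrac34\sigma}.\qquad\square$$

## 5 Complexity Analysis

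### 5.1 Computing the Corrector

Throughout this subsection we assume $V\succeq\frac12I$. We begin with a deterministic estimate for the matrix computed in a trial.

**Lemma 5.1** *Let the columns of $U$ be orthonormal eigenvectors of $S\in\mathbf S^n$ for all eigenvalues of modulus greater than $a$. Let $Q$ have orthonormal columns, and put $H=Q\phi(Q^TSQ)Q^T$. Then*

$$\|H\|\le\|\phi(S)\|,\qquad \|H-\phi(S)\|\le4\|S\|\,\|(I-QQ^T)U\| .$$

*Proof* Write $P_Q=QQ^T$, $P_U=UU^T$ and $\varrho=\|(I-P_Q)U\|$. Since $\phi(0)=0$, we have $H=\phi(P_QSP_Q)$. Each ordered singular value of $P_QSP_Q$ is at most the corresponding singular value of $S$. As $\phi(t)$ is nondecreasing in $|t|$, the first inequality follows.

Put $S'=P_US$, $S''=S-S'$, $G=P_QS''P_Q$ and

$$B=S'+(I-P_U)G(I-P_U).$$

The two terms of $B$ act on orthogonal subspaces, and the second has spectral norm at most $a$. Thus $\phi(B)=\phi(S')=\phi(S)$. Moreover,

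$$P_QSP_Q-B=(P_QS'P_Q-S')+P_UG+(I-P_U)GP_U .$$

The first term has norm at most $2\|S\|_2\varrho$. Since $P_US''=0$, we have $P_UG=P_U(P_Q-I)S''P_Q$. So each of the other two terms has norm at most $\|S\|_2\varrho$. Lemma 4.2 now gives the second inequality. □

**Lemma 5.2** *Suppose that $2\eta\|S\|^2\le1$. With probability at least $1-\frac1{2T}$, the procedure* Corrector$(S)$ *returns a matrix $H$ with*

$$\|H-\phi(S)\|\le\eta\|S\|,\tag{5.1}$$

*and the widths of its trials sum to at most $8(d(S)+1)$.*

*Proof* Order the orthonormal eigenpairs $(\lambda_i,u_i)$ of $S$ by decreasing $|\lambda_i|$. Consider a trial with $2d(S)\le r<n$. By Lemma 4.3, $|\lambda_j|\le a/2$ for $j>r$.

The square matrix $\Omega_1=[u_1,\dots,u_r]^T\Omega$ has independent standard normal entries. The norm of the $i$th row of $\Omega_1^{-1}$ is the reciprocal of the distance from the $i$th column of $\Omega_1$ to the span of the others. That distance is distributed as the modulus of a standard normal variable, so it is less than $\beta/r$ with probability at most $\beta/r$. Also, by Markov's inequality, $\|\Omega\|^2\le nr/\beta$ with probability at least $1-\beta$. Hence, with probability at least $1-2\beta$,

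$$\|\Omega\Omega_1^{-1}\|\le\sqrt{\frac{nr}\beta}\cdot\frac{r^{3/2}}\beta\le\frac{n^3}{\beta^{3/2}}.\tag{5.2}$$

Assume (5.2), and let $|\lambda_i|>a$, so that $i\le r$. The $i$th column $z_i$ of $\Omega\Omega_1^{-1}$ is the sum of $u_i$ and a vector in the span of $u_{r+1},\dots,u_n$. The vector $\lambda_i^{-p}S^pz_i$ therefore lies within distance $2^{-p}\|z_i\|$ of $u_i$, and it belongs to the range of $Q$. Summing squares over these $i$ and using (3.2), we get

$$\|(I-QQ^T)U\|\le2^{-p}n^3\beta^{-3/2}\le\eta/4 .$$

By Lemma 5.1, the trial satisfies (5.1).

There are at most $n$ random trials. So with probability at least $1-2n\beta=1-\frac1{2T}$, every trial with $r\ge2d(S)$ satisfies (5.1). We assume this event.

If a trial passes the test in Step 5, then Lemma 5.1 gives

$$d(S)\le\|S\|^2-\|H\|^2\le r/2 .$$

Thus the returned matrix satisfies (5.1). A matrix returned in Step 1 is exact.

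Conversely, if $2d(S)+2\le r<n$, then (5.1) gives

$$\|S\|^2-\|H\|^2\le d(S)+2\eta\|S\|^2\le d(S)+1\le r/2,$$

so the test is passed. The last value of $r$ is therefore at most $4(d(S)+1)$, and the widths sum to at most twice this number. □

A single call may need a large width. The energy inequality shows that the average width is nevertheless $O(\kappa)$.

**Lemma 5.3** *An attempt is accepted with probability at least $\frac12$.*

*Proof* Consider the iteration (3.3) without the rule for abandoning it. Call a use of the procedure *successful* if both conclusions of Lemma 5.2 hold. We claim that, if calls $0,\dots,k-1$ are successful, then

$$\|S_k-S_*\|\le6\kappa\xi(1-\nu)^k+\frac\xi{2000}.\tag{5.3}$$

For $k=0$ this follows from Theorem 4.4(i). If (5.3) holds for $k$, then $\|S_k\|\le13\kappa\xi$, and so $2\eta\|S_k\|^2\le1$. Conditionally on the past, call $k$ is then successful with probability at least $1-\frac1{2T}$. In that case

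$$\|H_k-\phi(S_k)\|\le13\eta\kappa\xi\le\frac{\nu\xi}{2000}.\tag{5.4}$$

By (2.3) and Lemma 4.2,

$$\|S_{k+1}-S_*\|=\|H_k-H_*\|\le(1-\nu)\|S_k-S_*\|+\frac{\nu\xi}{2000},$$

which proves (5.3) for $k+1$.

It follows that all $T$ calls are successful with probability at least $\frac12$. On this event, the choice of $T$ gives

$$\|H_{T-1}-H_*\|=\|S_T-S_*\|\le\frac\xi{1000},$$

and (3.4) holds by Proposition 4.5.

It remains to show that the attempt is not abandoned on this event. We have $\|\phi(S_k)-2E\|\le15\kappa$, while the error in (5.4) is at most $1/(40000\kappa)$. Hence (4.3) gives

$$\|S_{k+1}\|^2=\|H_k-2E\|^2\le\|\phi(S_k)-2E\|^2+1\le\|S_k\|^2-\tfrac38d(S_k)+5\kappa .$$

Summing over $k$ and using $S_0=0$, we obtain

$$\sum_{k=0}^{T-1}d(S_k)\le\tfrac{40}3\kappa T\le14\kappa T .$$

So the widths sum to at most $8(14\kappa T+T)\le120\kappa T$. □

**Lemma 5.4** *Put $\ell=\log(n\kappa)$. Once $D$, $V$ and the factorization of $M$ are available, every attempt costs*

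$$O\Big(n^\omega+\kappa\,\ell\,(m^2+s)+\kappa\,\min\{\kappa,n\}^{\omega-2}\,\ell^2\,n^2\Big)$$

*operations.*

*Proof* First compute $DED$, at cost $O(n^\omega)$.

Suppose that a call has returned $H=QNQ^T$ from a trial of width $r$. If it stopped in Step 1, take $Q=I$ and $r=n$. We form

$$R=H-2E\qquad\text{and}\qquad DRD=(DQ)N(DQ)^T-2DED$$

in $O(n^2r^{\omega-2})$ operations. Evaluating the right side of (2.2), solving for $w$, and forming $B=\sum_iw_iA_i$ take $O(s+m^2+n^2)$ operations.

By (2.3), the next matrix is $S=R-2DBD$, and its norm $\|S\|=\|R\|$ is known. We do not form $DBD$. For $Y\in\mathbb R^{n\times r'}$ with $r'\le n$, we compute

$$SY=RY-2D\big(B(DY)\big)$$

in $O(n^2(r')^{\omega-2})$ operations.

A trial of width $r$ uses at most $p+1$ such products. The basis $Q$ is obtained from a spectral decomposition of the Gram matrix of $S^p\Omega$, and $\phi(Q^TSQ)$ needs one more decomposition of order at most $r$. The trial therefore costs $O(pn^2r^{\omega-2})$. The same bound covers Step 1.

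Let $r_k$ be the sum of the widths in call $k$. Because the widths grow geometrically, this call and the solve that follows it cost

$$O\big(m^2+s+pn^2r_k^{\omega-2}\big).$$

In every attempt, $r_k\le3n$ and $\sum_kr_k\le120\kappa T$. Since $t^{\omega-2}$ is concave,

$$\sum_kr_k^{\omega-2}\le T\min\{120\kappa,\,3n\}^{\omega-2}.$$

Forming the step (2.4) and checking (3.4) cost a further $O(n^\omega)$. The result follows from $T=O(\kappa\ell)$ and $p=O(\ell)$. □

### 5.2 Iteration Bound

**Lemma 5.5** *At the beginning of every inner iteration, $V\succeq\frac12I$ and $\kappa\le\tilde\sigma$. The number of inner iterations that follow one update of $\mu$ is at most*

$$K=\Big\lceil4\log\frac{c_\psi\tilde\sigma}\tau\Big\rceil .$$

*Proof* The condition $V\succeq\frac12I$ holds at the start. An update of $\mu$ preserves it because it multiplies $V$ by $(1-\theta)^{-1/2}>1$. An accepted step preserves it by (3.4).

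Before each update we have $\Psi(V)\le\tau$. By Lemma 4.1(iii) and (3.4), after the update and $j$ inner iterations we have $\sigma\le(\frac34)^j\tilde\sigma$. In particular $\kappa\le\tilde\sigma$. Lemma 4.1(ii) then gives $\Psi(V)\le c_\psi(\frac34)^j\tilde\sigma$. Since $\log\frac43>\frac14$, this is at most $\tau$ for $j=K$. □

We can now state the main result.

**Theorem 5.6** *Let $q_1,q_2>1$, $0<\theta<1$, $\tau\ge1$ and $0<\epsilon\le1$. Suppose that the starting point is strictly feasible, with $\mu^0=1$, $\Psi(V^0)\le\tau$ and $V^0\succeq\frac12I$. Then the algorithm of Figure 2 terminates with probability one, at a strictly feasible point with*

$$X\bullet Z\le\big(1+\sqrt{\tau/n}\big)^2\epsilon .$$

*On every run, the number of inner iterations, and hence of factorizations of $M$, is at most*

$$\Big\lceil4\log\frac{c_\psi(\sqrt\tau+\theta\sqrt n)^2}{(1-\theta)\,\tau}\Big\rceil\ \Big\lceil\frac1\theta\log\frac n\epsilon\Big\rceil.\tag{5.5}$$

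*In the model of Section 2, the expected cost of each inner iteration, conditionally on the past, is at most*

$$\mathcal F+O\Big(n^\omega+\tilde\sigma\,\tilde\ell\,(m^2+s)+\tilde\sigma\,\min\{\tilde\sigma,n\}^{\omega-2}\,\tilde\ell^{\,2}\,n^2\Big),\tag{5.6}$$

*where $c_\psi$ and $\tilde\sigma$ are given by* (4.1) *and $\tilde\ell=\log(n\tilde\sigma)$.*

*Proof* Since $(1-\theta)^j\le e^{-\theta j}$, there are at most $\lceil\frac1\theta\log\frac n\epsilon\rceil$ updates of $\mu$. Lemma 5.5 gives (5.5).

By Lemmas 5.5 and 5.3, an inner iteration ends with probability one, after at most two attempts in expectation. All of its attempts share one factorization. Lemma 5.4 with $\kappa\le\tilde\sigma$ gives (5.6).

At termination $n\mu\le\epsilon$ and $\sigma\le\Psi(V)\le\tau$. Therefore $X\bullet Z=\mu\|V\|^2\le\mu(\sqrt n+\sqrt\tau)^2$, which is the stated bound on the gap. □

An update of $\mu$ only rescales the known eigenvalues of $V$, so the test that follows it costs $O(n)$. The expected total cost is thus bounded, up to a constant, by the product of (5.5) and (5.6).

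We now choose $\tau$ and $\theta$ so that the last term of (5.6) is $O(n^\omega)$.

**Corollary 5.7** *Under the assumptions of Theorem 5.6, take*

$$\tau=\max\Big\{1,\ \Big(\frac{n^{\omega-2}}{\log^2n}\Big)^{\frac1{\omega-1}}\Big\},\qquad \theta=\min\Big\{\frac12,\ \sqrt{\frac\tau n}\Big\}.$$

*Then the algorithm reaches a duality gap $O(\epsilon)$ within*

$$O\Big(q\,n^{\frac1{2\omega-2}}(\log n)^{\frac1{\omega-1}}\log\frac n\epsilon\Big)$$

*iterations, each of expected cost $\mathcal F+O\big(n^\omega+n^{\frac{\omega-2}{\omega-1}}(m^2+s)\big)$.*

*In particular, for $\omega=3$ the number of iterations is*

$$O\Big(q\,n^{1/4}\sqrt{\log n}\,\log\frac n\epsilon\Big),$$

*and the expected cost of each is $\mathcal F+O(n^3+m^3+ms)$. The added term lies within both classical counts* (2.5).

*Proof* We have $\tilde\sigma\le8\tau$, $\tau=O(n)$ and $\tilde\ell=O(\log n)$. So the first factor of (5.5) is $O(q)$. For the second factor,

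$$\frac1\theta\le2+n^{\frac1{2\omega-2}}(\log n)^{\frac1{\omega-1}}.$$

The choice of $\tau$ gives $\tau^{\omega-1}\log^2n=O(n^{\omega-2})$. Since $\omega\le3$, it also gives $\tau\log n=O(n^{(\omega-2)/(\omega-1)})$. Substituting these estimates in (5.6) yields the cost bound.

Now let $\omega=3$. If $m\ge\sqrt n$, then $\sqrt n(m^2+s)\le m^3+ms$. If $m<\sqrt n$, then $s\le mn^2$ gives $\sqrt n(m^2+s)\le2n^3$. Finally, $m\le n^2$ and $m\le s\le mn^2$ show that $n^3+m^3+ms$ is bounded by a constant multiple of each expression in (2.5). □

**Corollary 5.8** *In the setting of Corollary 5.7, let $q_1,q_2$ be fixed and let $s=O(n)$, with $C$ arbitrary. Then the expected total number of operations is*

$$O\Big(n^{\omega+\frac1{2\omega-2}}(\log n)^{\frac1{\omega-1}}\log\frac n\epsilon\Big).$$

*Proof* Here $m\le s=O(n)$, and $M$ is formed from $W$ in $O(s^2)$ operations. Thus $\mathcal F=O(n^\omega)$. The added cost in Corollary 5.7 is also $O(n^\omega)$, because $\frac{\omega-2}{\omega-1}\le\omega-2$. □

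The exponent in Corollary 5.8 is $3.25$ instead of $3.5$ when $\omega=3$. It is about $2.74$ instead of $2.87$ when $\omega=2.372$.

**Remark 5.9** Consider the large-update method, with $\theta$ fixed and $\tau=n$. Then $\tilde\sigma=O(n)$, and Theorem 5.6 gives $O(q\log\frac n\epsilon)$ iterations, each of expected cost

$$\mathcal F+O\big(n\log n\,(m^2+s)+n^{\omega+1}\log^2n\big).$$

For $\omega=3$ and $m\ge n\log n$, the added term is $O(m^2n^2)$, which is within the dense count in (2.5). For sparse data it can exceed $\mathcal F$, and this is why Corollary 5.7 uses a smaller update.

**Remark 5.10** The condition $V^0\succeq\frac12I$ is not imposed in [1]. By Lemma 4.1(i), it holds whenever $\Psi(V^0)\le\frac14$, and in particular at a central point. The cost of centering some other starting point is not included in our bounds.

For the max-cut relaxation no centering is needed. There the constraints are $X_{ii}=1$. After scaling $C$ so that $\|C\|\le1/(2\sqrt{c_\psi})$, take $X^0=I$, $y^0_i=-1$ and $Z^0=I+C$. Then $V^0=(I+C)^{1/2}\succeq\frac12I$ and $\Psi(V^0)\le c_\psi\|C\|^2\le\frac14$.

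## 6 Conclusion

Replacing the damped kernel step by a full step with a low-rank corrector makes the distance $\|V-I\|$ decrease geometrically. The power of the proximity in the main theorem of [1] thereby becomes a logarithm. From a start near the central path and for fixed kernel parameters, this gives $O(n^{1/4}\sqrt{\log n}\log\frac n\epsilon)$ iterations whose expected cost, in exact arithmetic, is within the classical count for one Nesterov–Todd step. For problems with $O(n)$ nonzero constraint entries, the exponent of the total cost falls below $\omega+\frac12$ whenever $\omega>2$.

The exponent $\frac14$ arises because an attempt makes about $\kappa$ calls of average width $\kappa$, up to logarithms. A cheaper way of solving (3.1) would lower it further. We have not optimized the constants, analyzed rounding errors, or tested the method numerically.

## References

[1] Achache, M.: Complexity analysis of an interior point algorithm for the semidefinite optimization based on a kernel function with a double barrier term. *Acta Math. Sin. (Engl. Ser.)*, **31**(3), 543–556 (2015)

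[2] Ai, W., Zhang, S.: An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP. *SIAM J. Optim.*, **16**(2), 400–417 (2005)

[3] Bai, Y. Q., El Ghami, M., Roos, C.: A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization. *SIAM J. Optim.*, **15**(1), 101–128 (2004)

[4] Chubanov, S.: A polynomial projection algorithm for linear feasibility problems. *Math. Program.*, **153**, 687–713 (2015)

[5] Darvay, Zs.: New interior point algorithms in linear programming. *Adv. Model. Optim.*, **5**(1), 51–92 (2003)

[6] de Klerk, E.: Aspects of Semidefinite Programming, Kluwer, Dordrecht, 2002

[7] Fujisawa, K., Kojima, M., Nakata, K.: Exploiting sparsity in primal-dual interior-point methods for semidefinite programming. *Math. Program.*, **79**, 235–253 (1997)

[8] Gondzio, J.: Multiple centrality corrections in a primal-dual method for linear programming. *Comput. Optim. Appl.*, **6**, 137–156 (1996)

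[9] Halko, N., Martinsson, P. G., Tropp, J. A.: Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Rev.*, **53**(2), 217–288 (2011)

[10] Huang, B., Jiang, S., Song, Z., Tao, R., Zhang, R.: Solving SDP faster: a robust IPM framework and efficient implementation. In: Proceedings of FOCS, 2022

[11] Jiang, H., Kathuria, T., Lee, Y. T., Padmanabhan, S., Song, Z.: A faster interior point method for semidefinite programming. In: Proceedings of FOCS, 2020; arXiv:2009.10217

[12] Li, Y., Terlaky, T.: A new class of large neighborhood path-following interior point algorithms for semidefinite optimization with $O(\sqrt n\log\frac{\mathrm{Tr}(X^0S^0)}{\epsilon})$ iteration complexity. *SIAM J. Optim.*, **20**(6), 2853–2875 (2010)

[13] Lin, T., Ma, S., Ye, Y., Zhang, S.: An ADMM-based interior-point method for large-scale linear programming. *Optim. Methods Softw.*, **36**, 389–424 (2021)

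[14] Lions, P. L., Mercier, B.: Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.*, **16**(6), 964–979 (1979)

[15] Nesterov, Yu. E., Todd, M. J.: Primal-dual interior-point methods for self-scaled cones. *SIAM J. Optim.*, **8**(2), 324–364 (1998)

[16] Peng, J., Roos, C., Terlaky, T.: Self-regular functions and new search directions for linear and semidefinite optimization. *Math. Program.*, **93**, 129–171 (2002)

[17] Rontsis, N., Goulart, P., Nakatsukasa, Y.: Efficient semidefinite programming with approximate ADMM. *J. Optim. Theory Appl.*, **192**, 292–320 (2022)

[18] Song, Z., Zhang, R.: A matrix Lee–Sidford barrier and faster semidefinite programming. arXiv:2611.30757 (2026)

[19] Touil, I., Fathi-Hafshejani, S.: A novel kernel function bridging iteration bounds in interior-point algorithms for linear programming. *Kybernetika*, **61**(1), 18–31 (2025)

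[20] Semidefinite programming faster than $n^{3.5}$. Preprint, arXiv:2612.33657 (2026)
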